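# SAMPLING FROM LOG-CONCAVE DISTRIBUTIONS ON A RANDOM GRID

Claude

*Autonomous unpublished manuscript*

We study the nearest neighbour Metropolis walk for a log-concave density on $\mathbb R^n$ when the grid is rotated and translated at random, once, before the walk begins. Up to logarithms, this permits a grid $\sqrt n$ times coarser, and a walk $n$ times shorter, than a fixed orientation permits in the worst case. In particular, for any isotropic log-concave density and fixed accuracy, on most grids of a suitable mesh the walk mixes from every warm start in $n^2\,\mathrm{polylog}(n)$ steps. The same estimates give a polynomial time algorithm for sampling the integer points in most rigid placements of any convex body with a known inscribed ball of radius $\sqrt n\,\mathrm{polylog}(n)$. This radius is optimal up to logarithms.

*Key words and phrases.* Sampling, random walk, log-concave functions, lattice points.

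## 1. Introduction

This paper asks how coarse a grid can be if a random walk on it is to sample efficiently from a log-concave density $F$. Such walks were analysed by Applegate and Kannan [4], Frieze, Kannan and Polson [12] and Frieze and Kannan [11]. Their analyses need the value assigned to each cell to approximate the average of $F$ over the cell. If $\log F$ is $M$-Lipschitz for the $l_\infty$ norm on a body of diameter $d$, this leads to a mesh of order $1/M$, and [12] obtains a relaxation time of order $nM^2d^2$. That paper closes by asking whether $d$ can be replaced by the $l_\infty$ diameter $d_\infty$, which would save up to a factor $n$.

Faster algorithms were later found by leaving the grid. Consider a convex body of inradius $r$ whose covariance matrix has largest eigenvalue $\rho$. Given the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [7], the ball walk [15] and hit-and-run [19] need about $n^2\rho/r^2$ steps from a warm start, that is, one with bounded density relative to the steady state. For coordinate hit-and-run, Kook and Vempala [19] bound the relaxation time by $O(n^3\rho/r^2)$.

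Sometimes the grid points are themselves the objects wanted. Kannan and Vempala [16] sample the integer points of a polytope with $N$ facets when $r$ is at least of order $n\sqrt{\log N}$. Chandrasekaran and Vempala [8] find a single integer point in much smaller polytopes with independent random facets.

We show that a randomly oriented grid may be so coarse that $\log F$ varies by nearly $n$ across a cell. Comparison cell by cell is then impossible. Nevertheless the walk mixes, and up to logarithms it is as fast as the ball walk.

Let $U$ be a uniformly random orthogonal matrix with columns $u_1,\dots,u_n$, and let $w$ be independent and uniform in $[0,1)^n$. The *random grid* of mesh $\delta$ is
$$\Gamma=\delta U(\mathbb Z^n+w).$$

**The random walk.** The grid stays fixed. From a point $X_t\in\Gamma$ with $F(X_t)>0$ we proceed as follows.

STEP 1. With probability $1/2$, put $X_{t+1}=X_t$ and skip the other steps.

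STEP 2. Choose $x'$ uniformly among the $2n$ points $X_t\pm\delta u_i$.

STEP 3. Move to $x'$ with probability $\min\{1,F(x')/F(X_t)\}$, and otherwise stay.

The transition matrix $P$ is reversible for
$$\pi(x)=\delta^nF(x)/Z,\qquad Z=\delta^n\sum_{x\in\Gamma}F(x).$$
Let $p_t$ be the law of $X_t$, let $\phi_t=p_t/\pi-1$, and write $|\phi|_\pi^2=\sum_x\phi(x)^2\pi(x)$.

Two parameters of $F$ enter the bounds. One is the largest eigenvalue $\rho$ of its covariance matrix. The other is its total variation
$$J=\int_0^{\sup F}\operatorname{area}\big(\partial\{F\ge a\}\big)\,da,$$
which equals $\int|\nabla F|$ for smooth $F$. For a convex body, $J$ is the ratio of surface area to volume, so $J\le n/r$. For isotropic $F$, $J=O(n)$ [10].

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant. We take $0<\varepsilon<1/2$ and an integer $m$ with
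$$C_0\log\frac{n(1+\rho/\delta^2)}{\varepsilon}\le m\le n.\tag{1}$$
Thus $m$ is a logarithmic factor, and we assume that $1/\varepsilon$ and $\rho/\delta^2$ are at most $e^{cn}$.

**THEOREM 1.** *Let $F$ be any log-concave probability density on $\mathbb R^n$. Assume (1) and*
$$\delta\le\frac{\varepsilon\sqrt n}{Jm^5}.\tag{2}$$
*Then $\mathbb E|Z-1|\le\varepsilon$. Moreover there is a random variable $\eta=\eta(\Gamma)\in[0,1]$, with $\mathbb E\eta\le\varepsilon$, such that whenever $Z>0$, for all $p_0$ and all $t$,*
$$|\phi_t|_\pi^2\le(1-\lambda)^t|\phi_0|_\pi^2+\eta|\phi_0|_\infty^2,\qquad \lambda=\frac{c\,\delta^2}{n\rho}.\tag{3}$$

For a Lipschitz potential, the mesh need depend on $\varepsilon$ only through $m$.

**THEOREM 2.** *Let $F=e^{-f}$ be a probability density, where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz for the Euclidean norm. Assume (1). Then the conclusions of Theorem 1 hold with (2) replaced by $\delta\le\sqrt n/(Lm^4)$.*

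**COROLLARY 1.** *Under the conditions of either theorem, if $p_0\le B\pi$, then*
$$\sum_x|p_t(x)-\pi(x)|\le B\big(e^{-\lambda t/2}+\sqrt\eta\,\big).$$

PROOF. The left side is at most $|\phi_t|_\pi$, and $|\phi_0|_\pi\le|\phi_0|_\infty\le B$. □

At the cost of about another factor $n$, the walk also mixes from most individual points.

**COROLLARY 2.** *Under the conditions of either theorem, if $t\ge nm/(\varepsilon\lambda)$, then*
$$\mathbb E\Big[1_{\{Z>0\}}\sum_x\pi(x)\,|P^t(x,\cdot)-\pi|_1^2\Big]\le C\varepsilon.$$

REMARK 1. The expectation of the measure $Z\pi$ is $F(x)\,dx$. So a sample from $\pi$, averaged over the grid, has law within $\varepsilon$ of $F$ in variational distance. No further sampling inside a cell is needed.

REMARK 2. At the largest permitted mesh, $\lambda^{-1}$ has order $J^2\rho\,m^{10}/\varepsilon^2$ in Theorem 1 and $L^2\rho\,m^8$ in Theorem 2. For fixed $\varepsilon$ and up to logarithms, the first is at most $n^2\rho/r^2$ for a convex body and $n^2$ for an isotropic density. Section 9 shows that the cube needs order $J^2\rho$ steps at every mesh. It also shows that a fixed orientation can need order $nL^2\rho$ steps at every mesh.

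REMARK 3. In the setting of [12], with $F$ supported on $K$, we have $J\le M+\int_{\partial K}F$ and $\rho\le d^2\le nd_\infty^2$. When the boundary term is $O(M)$, it follows that $J^2\rho=O(nM^2d_\infty^2)$. Up to logarithms, for warm starts and fixed accuracy, this is the number of steps sought in [12]. We reach it by changing the grid, and we do not claim the corresponding eigenvalue bound on the original grid.

Our last theorem needs no starting distribution. Fixing a body and taking a random grid is equivalent to fixing $\mathbb Z^n$ and placing the body at random.

**THEOREM 3.** *Let $K$ be a convex body, given by a membership oracle, with $B(0,r)\subseteq K\subseteq B(0,R)$. Let $\delta=1$, and suppose that*
$$m=\lceil C_0\log(n/\varepsilon)\rceil\le n,\qquad r\ge2\sqrt n\,m^4.$$
*There is a randomized algorithm, using a number of oracle calls and real arithmetic operations polynomial in $n$, $\log R$ and $1/\varepsilon$, for which the following holds with probability at least $1-\varepsilon$ over $\Gamma$. Given $\Gamma$, its output is within variational distance $\varepsilon$ of uniform on $K\cap\Gamma$, and $|K\cap\Gamma|$ lies between $(1-\varepsilon)\operatorname{vol}K$ and $(1+\varepsilon)\operatorname{vol}K$.*

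A volume algorithm therefore counts these points approximately. The exponent of $n$ in the radius cannot be lowered: a ball of radius $\sqrt n/5$ has exponentially small volume, so it usually contains no grid point.

The proof first conditions on a Gaussian perturbation of the current point, and then fixes the coordinates one at a time. This scheme comes from spectral independence and localization [1, 2, 9]. Its use with exceptional events and weak Poincaré inequalities follows [14], and the smoothing argument of Section 4 is of the kind described in [3]. The Fourier expression for the variance of a sum over a random grid goes back to Kendall [17]. Lemma 5 adapts the dual certificate method of [19]. The main new step is in Section 6, where near independence of the coordinates is transferred from a continuous density to its restriction to a coarse random grid.

We use the following theorem of Bizeul, Klartag and Lehec [7, Theorem 1.1]. *If $q$ is a log-concave probability density with covariance matrix $\Sigma$, then $\operatorname{Var}_q g\le C\|\Sigma\|\int|\nabla g|^2q$ for all Lipschitz $g$.* Using Klartag's earlier bound [18] instead would cost a factor $\log n$ in $\lambda$.

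By scaling, we take $\delta=1$ until Section 9.

## 2. Convergence rates: Poincaré inequalities with a remainder

For $g:\Gamma\to[-1,1]$ put
$$\mathcal V_F(g)=\min_a\sum_{x\in\Gamma}F(x)(g(x)-a)^2,$$
$$\mathcal D_F(g)=\sum_{x\in\Gamma}\sum_{i=1}^n\min\{F(x),F(x+u_i)\}\,(g(x+u_i)-g(x))^2.$$
Under the conditions of either Theorem 1 or Theorem 2, we will find $W=W(\Gamma)\ge0$ such that, for all such $g$,
$$\mathcal V_F(g)\le C\rho\,\mathcal D_F(g)+W,\qquad \mathbb EW\le\varepsilon/4,\qquad\mathbb E|Z-1|\le\varepsilon/4.\tag{4}$$
We first check that this suffices. The argument is the usual one for weak Poincaré inequalities [21].

Let $\eta=\min\{1,W/Z\}$, with $\eta=1$ if $Z=0$. Then $\mathbb E\eta\le2\mathbb EW+\Pr(Z<1/2)\le\varepsilon$. The Dirichlet form $\mathcal E(g)=\langle g,(I-P)g\rangle_\pi$ equals $\mathcal D_F(g)/(4nZ)$. Hence, for bounded $g$,
$$\operatorname{Var}_\pi g\le\lambda^{-1}\mathcal E(g)+\eta|g|_\infty^2.\tag{5}$$
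Now $\phi_{t+1}=P\phi_t$, the spectrum of $P$ lies in $[0,1]$, and $|\phi_t|_\infty\le|\phi_0|_\infty$. So
$$|\phi_{t+1}|_\pi^2\le|\phi_t|_\pi^2-\mathcal E(\phi_t)\le(1-\lambda)|\phi_t|_\pi^2+\lambda\eta|\phi_0|_\infty^2,$$
and (3) follows by induction.

PROOF OF COROLLARY 2. We combine (5) with the entropy increment argument of [6]. Let $H$ be the entropy of $\pi$, and let $H_s$ be the $\pi$-average of the entropy of $P^s(x,\cdot)$. Since $H_0=0$ and $H_t\le H$, some $s<t$ has $H_{s+1}-H_s\le H/t$.

Let $\Psi_s(x)=\sqrt{P^s(x,\cdot)}$, a unit vector in $l_2(\Gamma)$. Relative entropy dominates squared Hellinger distance, so
$$\sum_{x,x'}\pi(x)P(x,x')|\Psi_s(x')-\Psi_{s+1}(x)|^2\le H_{s+1}-H_s\le H/t.$$
As $P(x,x)\ge1/2$, the triangle inequality gives
$$\sum_{x,x'}\pi(x)P(x,x')|\Psi_s(x')-\Psi_s(x)|^2\le6H/t.$$

Let $\xi$ have independent standard Gaussian entries, and let $g_\xi(x)$ be $\langle\xi,\Psi_s(x)\rangle$ truncated to $[-1,1]$. Then
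$$c|\Psi_s(x)-\Psi_s(x')|^2\le\mathbb E_\xi(g_\xi(x)-g_\xi(x'))^2\le|\Psi_s(x)-\Psi_s(x')|^2.$$
The lower bound is Bessel's inequality, because $\mathbb E_\xi[\xi g_\xi(x)]$ is a fixed positive multiple of $\Psi_s(x)$. Apply (5) to $g_\xi$ and average over $\xi$. Since $|P^s(x,\cdot)-P^s(x',\cdot)|_1\le2|\Psi_s(x)-\Psi_s(x')|$ and the distance to $\pi$ does not increase with time,
$$\sum_x\pi(x)|P^t(x,\cdot)-\pi|_1^2\le C\Big(\frac H{\lambda t}+\eta\Big).$$

Finally, let $b$ be the mean of $F$. Outside an event of probability $2\varepsilon$, we have $Z\ge1/2$ and $\sum_\Gamma F(x)|x-b|^2\le n\rho/\varepsilon$. Comparison with a discrete Gaussian then gives $H\le Cn\log(2+\rho/\varepsilon)\le Cnm$. □

## 3. Reduction to a Lipschitz problem

Call a nonnegative random variable *negligible* if its expectation is at most $n^Ce^{-cm}$. This property is preserved by square roots, conditional expectations, multiplication by $n^C$ and sums of $n^C$ terms. We write $\mathcal N$ for a negligible variable, possibly different at each occurrence, **which does not depend on the test functions** in the inequality where it appears.

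**PROPOSITION 1.** *Let $C_0\log(2n)\le m\le n$. Let $F=e^{-f}$ be a probability density with $f$ convex and $(\sqrt n/m^4)$-Lipschitz. Then, for all $g:\Gamma\to[-1,1]$,*
$$\mathcal V_F(g)\le C\rho\,\mathcal D_F(g)+\rho\,\mathcal N.\tag{6}$$
*Also, for each fixed measurable set $A$,*
$$\Big|\sum_{x\in\Gamma\cap A}F(x)-\int_AF\Big|\quad\text{is negligible.}\tag{7}$$

By (1), this gives (4) in the case of Theorem 2. For Theorem 1, we approximate $F$ essentially from below. We may take $F$ upper semicontinuous, since $\Gamma$ almost surely avoids any given null set. Put $\tau=\varepsilon/(100J)$ and $L=mJ/\varepsilon$, and define
$$F_-(x)=\inf_{|z|\le\tau}F(x+z),\qquad G(x)=\sup_zF_-(x-z)e^{-L|z|}.$$
Both functions are log-concave. Also $\log G$ is $L$-Lipschitz, and $L\le\sqrt n/m^4$ by (2).

The level sets of $F_-$ are inner parallel bodies of those of $F$. Each loses volume at most $\tau$ times its surface area. Since $G\ge F_-$,
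$$\int(F-G)_+\le\tau J=\varepsilon/100.$$

For the other direction, let $\mu(t)=\int\sup_{|z|\le t}F(x-z)\,dx$. This is log-concave in $t$ by Prékopa's theorem. Steiner's formula on the level sets gives $\mu(0)=1$ and $\mu'(0)=J$, so $\mu(t)\le e^{Jt}$. Only terms with $|z|>\tau$ can make $G(x)$ exceed $F(x)$. Hence
$$\int(G-F)_+\le e^{-L\tau/2}\int\sup_zF(x-z)e^{-L|z|/2}dx\le e^{-L\tau/2}\int_0^\infty\frac L2e^{-Lt/2}\mu(t)\,dt\le2e^{-m/200}.$$

By these bounds and Chebyshev's inequality for $F$, each one-dimensional marginal of $G/\int G$ gives mass at least $1/2$ to an interval of length $4\sqrt\rho$. The maximum of a log-concave density on the line is at most the reciprocal of its standard deviation. So the covariance matrix of $G/\int G$ is at most $64\rho I$.

For $|g|\le1$ we have
$$\mathcal V_F(g)\le\mathcal V_G(g)+4\sum_\Gamma(F-G)_+,\qquad\mathcal D_G(g)\le\mathcal D_F(g)+8n\sum_\Gamma(G-F)_+.$$
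The expectation of a sum over $\Gamma$ is the corresponding integral. Applying Proposition 1 to $G/\int G$ therefore gives the first part of (4), with $\mathbb EW\le\varepsilon/25+\rho n^Ce^{-cm}$. Similarly, $\mathbb E|Z-1|\le2\int|F-G|+n^Ce^{-cm}$. In view of (1), this proves (4).

It remains to prove Proposition 1. We assume its hypotheses in Sections 4–7.

## 4. Reduction to a local problem

Put
$$L=\sqrt n/m^4,\qquad\sigma=m^{3/2},\qquad\beta=L\sqrt{m/n}=m^{-7/2},$$
and let $\gamma$ be the density of $N(0,\sigma^2I)$. Let $X$ have density $F$, and let $Y-X$ be independent of $X$ with density $\gamma$. Take $(X,Y)$ independent of $U$. Integration by parts gives $n=\mathbb E\langle\nabla f(X),X-\mathbb EX\rangle\le L\sqrt{n\rho}$, so $\rho\ge m^8\ge\sigma^2$.

For a nonnegative quantity $A(U,x,y)$, write
$$[A]=\sum_{x\in\Gamma}\int A(U,x,y)F(x)\gamma(y-x)\,dy.$$
Averaging over the translation of the grid gives
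$$\mathbb E[A]=\mathbb EA(U,X,Y).\tag{8}$$
We call $A$ negligible if $A(U,X,Y)$ is. In that case $[A]$ is negligible too.

Write $x_i=\langle x,u_i\rangle$, and write $\partial_i$ for differentiation along $u_i$. For $S\subseteq\{1,\dots,n\}$, let $E_S$ and $\Lambda_S$ be the real and integer spans of $\{u_i:i\in S\}$. Given $x$ and $y$, normalize the function $F(\cdot)\gamma(y-\cdot)$ in two ways:

- $h_S$ is the resulting probability density on $x+E_S$;
- $\nu_S$ is the resulting probability distribution on $x+\Lambda_S$.

These are the conditional laws of $X$ given $(U,Y,X+E_S)$ and $(U,Y,X+\Lambda_S)$, respectively. So an event of negligible probability has negligible measure under both.

The following estimate is proved in Section 7. We write $\hat h(\xi)=\int h(x)e^{2\pi i\langle\xi,x\rangle}dx$.

**LEMMA 1.** *Let $m\le k\le n$, and let $h:\mathbb R^k\to\mathbb R$ be bounded and measurable with exponential decay. Let $O(\mathbb Z^k+w)$ be a random grid in $\mathbb R^k$. For $\theta\in[-\frac12,\frac12]^k$, let $T(\theta)$ be the sum of $h(x)e^{2\pi i\langle O\theta,x\rangle}$ over this grid. Then, for any $b\in\mathbb R^k$,*
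$$\mathbb E|T(\theta)-\hat h(O\theta)|^2+1_{\{|\theta|\ge1/8\}}\mathbb E|\hat h(O\theta)|^2\le5e^{-m/64}\|h\|_1^2+(C\sqrt m)^k\!\int(1+|x-b|^2)h^2.\tag{9}$$

To apply it, we need an upper bound on $h_S$.

**LEMMA 2.** *Let $|S|=k$ and $h=h_S$. If $\sigma^2\,\mathbb E_h\sum_{i\in S}(\partial_if)^2\le k$, then $\sup h\le(2/\sigma)^k$.*

PROOF. By the Gaussian logarithmic Sobolev inequality [5], the relative entropy of $h$ with respect to its Gaussian factor is at most $k/2$. Hence $\int h\log h\le\frac k2-\frac k2\log(2\pi\sigma^2)$. The convex function $V=-\log h$ satisfies $V(x)-V(x_0)\le\langle\nabla V(x),x-x_0\rangle$, and the right side has mean $k$ under $h$. So $\log\sup h\le k+\int h\log h$. Finally, $e^{3/2}/\sqrt{2\pi}<2$. □

By the Brascamp–Lieb inequality, $h_S$ has covariance at most $\sigma^2I$. By log-concavity, its sixth moment about its mean $b$ is then at most $C(k\sigma^2)^3$. Also $(C\sqrt m)^k(2/\sigma)^k\le e^{-m}$ for $k\ge m$. So under the hypothesis of Lemma 2, the right side of (9) is at most $n^Ce^{-cm}$ for any measurable function bounded in absolute value by $(1+|x-b|^2)h_S(x)$.

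When $S=\{1,\dots,n\}$, write $h_y,\nu_y$ for $h_S,\nu_S$, and $b_y$ for the mean of $h_y$. Lemma 2 always applies here, since $\sigma^2L^2\le n$. Put
$$Z_y=\sum_{x\in\Gamma}h_y(x),\qquad M_y=\sum_{x\in\Gamma}h_y(x)(x-b_y)(x-b_y)^T.$$
Take $\theta=0$ in Lemma 1. We find that
$$|Z_y-1|,\qquad\|M_y-\operatorname{Cov}h_y\|,\qquad\Big|\sum_{\Gamma\cap A}h_y-\int_Ah_y\Big|\quad\text{are negligible,}\tag{10}$$
uniformly in the fixed point $y$. Let $q=F*\gamma$. Since $F=\int h_y\,q(y)\,dy$, this proves (7).

We will show in Section 5 that, for all $|g|\le1$,
$$[\operatorname{Var}_{\nu_y}g]=\int Z_y\operatorname{Var}_{\nu_y}(g)\,q(y)\,dy\le C\sigma^2\mathcal D_F(g)+\mathcal N.\tag{11}$$
Let us deduce (6). Put $\bar g(y)=\mathbb E_{\nu_y}g$. Taking $a=\int\bar gq$ in the definition of $\mathcal V_F$ gives
$$\mathcal V_F(g)\le[\operatorname{Var}_{\nu_y}g]+\operatorname{Var}_q\bar g+4\int|Z_y-1|\,q(y)\,dy.\tag{12}$$
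The last term is negligible. For the middle term, differentiation gives $\nabla\bar g(y)=\sigma^{-2}\operatorname{Cov}_{\nu_y}(g,x)$.

Call $y$ *good* if $Z_y\ge1/2$ and $\|M_y\|\le2\sigma^2$. By (10), the other points have negligible $q$-measure. For good $y$, the covariance of $\nu_y$ is at most $4\sigma^2I$, so
$$|\nabla\bar g(y)|^2\le8\sigma^{-2}Z_y\operatorname{Var}_{\nu_y}g.$$
For arbitrary $y$, use the Lipschitz bound and a grid point within $\sqrt n/2$ of $y$ to get
$$\mathbb E_{\nu_y}e^{|x-y|^2/4\sigma^2}\le e^n\sum_{x\in\Gamma}e^{L|x-y|-|x-y|^2/4\sigma^2}\le e^{n+2L^2\sigma^2}\sum_{x\in\Gamma}e^{-|x-y|^2/8\sigma^2}\le(C\sigma)^n.$$
By Jensen's inequality, $|\nabla\bar g(y)|^2\le\sigma^{-4}\mathbb E_{\nu_y}|x-y|^2\le Cn$.

The density $q$ is log-concave with covariance at most $2\rho I$. The theorem quoted from [7] now gives
$$\operatorname{Var}_q\bar g\le C\rho\,\sigma^{-2}[\operatorname{Var}_{\nu_y}g]+\rho\,\mathcal N.$$
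Together with (11), (12) and $\sigma^2\le\rho$, this proves (6).

## 5. Proof of (11): Fixing the coordinates

We first show that $f$ changes slowly along the grid directions.

**LEMMA 3.** *For each $i$ and each fixed real $s$ with $|s|\le m^4$, the following events have negligible probability:*
$$|X_i-Y_i|>m^2,\qquad|\partial_if(X)|>\beta,\qquad f(X+su_i)-f(X)>|s|\beta.$$

PROOF. The first is a Gaussian tail, since $m^2=\sigma\sqrt m$. For fixed $v$ we have $\mathbb Ee^{\langle v,u_i\rangle}\le e^{|v|^2/2n}$, so the second has probability at most $2e^{-m/2}$.

For the third, substitute $x'=x+su_i$. By convexity, $f(x')-f(x'-su_i)\le s\,\partial_if(x')$. With $\xi=s\,\partial_if(X)$, the probability is therefore at most
$$\mathbb E\big(e^\xi1_{\{\xi>|s|\beta\}}\big)\le(\mathbb Ee^{2\xi})^{1/2}e^{-m/4}\le e^{1-m/4}.\qquad\square$$

Let $v_k$ be the average of $[\operatorname{Var}_{\nu_S}g]$ over the sets $S$ of size $k$. The left side of (11) is $v_n$. We will show in Section 6 that, for $|S|\ge m$,
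$$\sum_{i\in S}\operatorname{Var}_{\nu_S}\big(\mathbb E_{\nu_S}(g\mid x_i)\big)\le\Big(1+\frac1m\Big)\operatorname{Var}_{\nu_S}g+\mathcal N.\tag{13}$$
Conditioning $\nu_S$ on $x_i$ gives $\nu_{S\setminus\{i\}}$. So (13) and the law of total variance imply
$$v_{k-1}\ge\Big(1-\frac{1+1/m}k\Big)v_k-\mathcal N\qquad(m<k\le n).$$
The product of these factors is
$$\frac mn\prod_{k=m+1}^n\Big(1-\frac1{m(k-1)}\Big)\ge\frac mn\Big(1-\frac{\log n}m\Big)\ge\frac m{2n}.$$
Hence $v_n\le(2n/m)v_m+\mathcal N$, and it is enough to prove
$$v_m\le C\sigma^2\frac mn\mathcal D_F(g)+\mathcal N.\tag{14}$$

Let $|S|=m$ and $\nu=\nu_S$. Let $Q$ be the box of points $x'\in x+\Lambda_S$ with $|x'_i-y_i|\le m^2$ for all $i\in S$. We claim that
$$\nu(Q^c)\quad\text{and}\quad1_{\{\max_Qf-\min_Qf>2\}}\quad\text{are negligible.}\tag{15}$$
By Lemma 3, except with negligible probability, $X\in Q$ and $f(X\pm2m^3u_i)\le f(X)+1$ for all $i\in S$. The convex hull of these $2m$ points contains $Q$ and is symmetric about $X$. On this hull, convexity gives $f\le f(X)+1$, and then $f(X+z)\ge2f(X)-f(X-z)\ge f(X)-1$. This proves (15).

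Consider the weights $e^{-(a-y_i)^2/2\sigma^2}$ along one side of $Q$, and give each edge the smaller of its two end weights. The total weight beyond an edge, going away from the mode, is at most $C\sigma$ times the weight of that edge. Cheeger's inequality therefore gives a Poincaré constant $C\sigma^2$, and the same constant holds for the product weights on $Q$. When $f$ varies by at most $2$ on $Q$, the restriction of $\nu$ to $Q$ is within a factor $e^2$ of a multiple of these weights. So by (15),
$$\operatorname{Var}_\nu g\le C\sigma^2\sum_{i\in S}\sum_{x'}\min\{\nu(x'),\nu(x'+u_i)\}(g(x'+u_i)-g(x'))^2+\mathcal N.$$
On applying $[\,\cdot\,]$, an edge $\{x,x+u_i\}$ with $i\in S$ receives weight
$$\int\min\{F(x)\gamma(y-x),\,F(x+u_i)\gamma(y-x-u_i)\}\,dy\le\min\{F(x),F(x+u_i)\}.$$
Each $i$ lies in a fraction $m/n$ of the sets $S$. This proves (14).

## 6. Proof of (13)

Fix $S$ with $|S|=k\ge m$, and write $h=h_S$ and $\nu=\nu_S$. We use the coordinates $x_i$, $i\in S$, and take Fourier transforms in these coordinates.

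**LEMMA 4.** *Uniformly for fixed $\theta\in[-\frac12,\frac12]^S$, the following quantity is negligible:*
$$\Delta(\theta)=|\hat\nu(\theta)-\hat h(\theta)|+1_{\{|\theta|\ge1/8\}}|\hat h(\theta)|.$$

PROOF. Condition on $Y$ and on $u_j,X_j$ for $j\notin S$. This fixes the affine space $X+E_S$ and the density $h$ on it. It also decides whether the hypothesis of Lemma 2 holds, since that hypothesis does not depend on the basis of $E_S$.

Because $\sigma^2\beta^2\le1/2$, failure of the hypothesis implies
$$\sigma^2L^2\,{\Pr}_h\big(\max_{i\in S}|\partial_if|>\beta\big)\ge k/2.$$
By Lemma 3 and Markov's inequality, this has negligible probability. As $\Delta\le3$, we may assume that the hypothesis holds.

Conditionally, $(u_i)_{i\in S}$ is a uniformly random orthonormal basis of $E_S$, and $X$ is independent of it with density $h$. So the grid $X+\Lambda_S$, with its basis, has density $T(0)$ relative to the random grid of Lemma 1. Let $\mathbb E'$ denote expectation for the latter. Since $\hat\nu(\theta)=T(\theta)/T(0)$, the conditional expectation of $|\hat\nu(\theta)-\hat h(\theta)|$ is
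$$\mathbb E'|T(\theta)-T(0)\hat h(\theta)|\le\mathbb E'|T(\theta)-\hat h(\theta)|+\mathbb E'|T(0)-1|.$$
The other term of $\Delta$ depends only on the basis, which has the same law in both models. Lemmas 1 and 2 bound all three terms. □

We next prove near independence of the coordinates under the continuous density. Below, $\psi_i$ stands for $\psi_i(x_i)$.

**LEMMA 5.** *Let $\psi_i:\mathbb R\to\mathbb R$, $i\in S$, have bounded derivatives of all orders, with $|\psi_i|,|\psi_i'|\le B$. Put $\zeta=\mathbb E_h\max_{i\in S}((\partial_if)^2-\beta^2)_+$. Then*
$$\sum_{i\ne j}\operatorname{Cov}_h(\psi_i,\psi_j)\le3\sigma\beta\sum_i\operatorname{Var}_h\psi_i+2k\sigma^2B^2\sqrt\zeta.$$

PROOF. By mollification and dominated convergence, we may assume that $f$ is smooth with bounded derivatives of all positive orders. All expectations in this proof are under $h$. Put $V=-\log h$, and let $\partial_i^*=-\partial_i+\partial_iV$ be the adjoint of $\partial_i$. Let $\Psi=\sum\psi_i$ and $v^2=\operatorname{Var}\Psi$.

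The equation $\sum_i\partial_i^*\partial_i\omega=\Psi-\mathbb E\Psi$ has a smooth solution $\omega$ whose derivatives grow at most polynomially [7, Lemma 2.1]. This justifies the integrations by parts below. Up to a constant, $\omega=\int_0^\infty(\mathsf P_t\Psi-\mathbb E\Psi)\,dt$, where $\mathsf P_t$ is the associated diffusion semigroup. Since $\nabla^2V\ge\sigma^{-2}I$, the Bakry–Émery bound $|\nabla\mathsf P_t\Psi|\le e^{-t/\sigma^2}\sup|\nabla\Psi|$ holds [5]. Thus $|\nabla\omega|\le\sigma^2B\sqrt k$.

Put $a_i=\partial_i\omega$ and $b_i=\partial_i^*a_i$. Bochner's identity gives
$$v^2=\mathbb E\|\nabla^2\omega\|_{\rm HS}^2+\mathbb E\langle\nabla^2V\,\nabla\omega,\nabla\omega\rangle\ge\sum_i\mathbb E\big((\partial_ia_i)^2+\sigma^{-2}a_i^2\big).\tag{16}$$
Integrating by parts in the single variable $x_i$, we also have
$$\mathbb Eb_i^2=\mathbb E\big((\partial_ia_i)^2+\sigma^{-2}a_i^2\big)+\mathbb E\big(a_i^2\,\partial_i^2f\big),$$
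$$\mathbb E\big(a_i^2\,\partial_i^2f\big)=\mathbb E\big(a_i\,\partial_if\,(b_i-\partial_ia_i)\big).$$
Let $s^2=\sum\mathbb Eb_i^2$ and $\ell^2=\sum\mathbb E(a_i\partial_if)^2$. Summing over $i$ and using (16), we get $s^2\le v^2+\ell(s+v)$, so $s\le v+\ell$. By (16) and the bound on $\nabla\omega$, we have $\ell^2\le\sigma^2\beta^2v^2+\sigma^4B^2k\zeta$. Therefore
$$s\le(1+\sigma\beta)v+\sigma^2B\sqrt{k\zeta}.$$

Each $b_i$ is orthogonal to all functions not involving $x_i$. With $D=\sum\operatorname{Var}\psi_i\le kB^2$, it follows that
$$v^2=\sum_i\mathbb E(b_i\Psi)=\sum_i\operatorname{Cov}(b_i,\psi_i)\le s\sqrt D\le\frac{v^2}2+\frac{(1+\sigma\beta)^2}2D+k\sigma^2B^2\sqrt\zeta.$$
The left side of the lemma is $v^2-D$, and $\sigma\beta\le1$, so the result follows. □

Note that $\sigma\beta=m^{-2}$, and that $\zeta$ is negligible by Lemma 3.

We now transfer Lemma 5 to $\nu$. For each possible value $a$ of $x_i$ under $\nu$, put
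$$\varphi_i(a)=\big(\mathbb E_\nu(g\mid x_i=a)-\mathbb E_\nu g\big)1_{\{|a-y_i|\le m^2\}},\qquad c_i(\alpha)=\sum_a\varphi_i(a)e^{-2\pi i\alpha a}.$$
Then $|\varphi_i|\le2$, $|c_i|\le6m^2$ and $\varphi_i(a)=\int_{-1/2}^{1/2}c_i(\alpha)e^{2\pi i\alpha a}d\alpha$.

By Lemma 4, the high frequencies of $\varphi_i$ contribute almost nothing to its correlation with other coordinates, so we filter them out. Let $\chi$ be the convolution of the indicator of $[-\frac3{16},\frac3{16}]$ with $m$ copies of the uniform density on $[-\frac1{16m},\frac1{16m}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-\frac18,\frac18]$, and $\chi=0$ outside $[-\frac14,\frac14]$. Its Fourier transform is
$$\kappa(z)=\frac{\sin(3\pi z/8)}{\pi z}\Big(\frac{\sin(\pi z/8m)}{\pi z/8m}\Big)^m.$$
Summing over integers $b$,
$$\sum_b|\kappa(b)|\le C\log m,\qquad\sum_{|b|>8m}|\kappa(b)|\le Ce^{-m}.\tag{17}$$
For real $z$ define
$$\psi_i(z)=\sum_a\varphi_i(a)\kappa(z-a)=\int\chi(\alpha)c_i(\alpha)e^{2\pi i\alpha z}d\alpha.$$
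These functions satisfy the hypotheses of Lemma 5 with $B=3m^2$.

For $i\ne j$, write $\theta=\alpha e_i+\alpha'e_j$. Then
$$\mathbb E_\nu\varphi_i\varphi_j-\mathbb E_h\psi_i\psi_j=\iint_{[-1/2,1/2]^2}c_i(\alpha)c_j(\alpha')\big(\hat\nu(\theta)-\chi(\alpha)\chi(\alpha')\hat h(\theta)\big)\,d\alpha\,d\alpha'.$$
The last factor has modulus at most $\Delta(\theta)$. So the difference is bounded by $36m^4\iint\Delta(\theta)$, which is negligible and independent of $g$. In the same way,
$$|\mathbb E_\nu\varphi_i-\mathbb E_h\psi_i|\le6m^2\int_{-1/2}^{1/2}\Delta(\alpha e_i)\,d\alpha.\tag{18}$$
The frequencies of $\psi_i^2$ lie in $[-\frac12,\frac12]$, so also $|\mathbb E_h\psi_i^2-\mathbb E_\nu\psi_i^2|\le\mathcal N$. Lemma 5 now yields
$$\sum_{i\ne j}\operatorname{Cov}_\nu(\varphi_i,\varphi_j)\le\frac3{m^2}\sum_i\mathbb E_\nu\psi_i^2+\mathcal N.\tag{19}$$

We next compare $\psi_i$ with $\varphi_i$. At grid values $a$, the Cauchy–Schwarz inequality and (17) give
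$$\psi_i(a)^2\le C\log m\sum_{b\in\mathbb Z}|\kappa(b)|\,\varphi_i(a-b)^2.$$
Fix $|b|\le8m$. By Lemma 3, outside a set of negligible $\nu$-measure we have $|x_i-y_i|\le m^2$ and $f(x-bu_i)-f(x)\le1$. At such points,
$$\log\frac{\nu(x)}{\nu(x-bu_i)}\le1+\frac{64m^2+16m^3}{2\sigma^2}\le10.$$
Thus $\mathbb E_\nu\varphi_i(x_i-b)^2\le e^{10}\mathbb E_\nu\varphi_i^2+\mathcal N$. Using (17) again,
$$\mathbb E_\nu\psi_i^2\le C(\log m)^2\,\mathbb E_\nu\varphi_i^2+\mathcal N.$$

Put $\Theta=\sum_i\mathbb E_\nu\varphi_i^2$. Since $m$ is large, (19) gives $\operatorname{Var}_\nu(\sum\varphi_i)\le(1+1/m)\Theta+\mathcal N$. By the definition of $\varphi_i$,
$$\Theta=\operatorname{Cov}_\nu\Big(g,\sum_i\varphi_i\Big)\le\frac{1+1/m}2\operatorname{Var}_\nu g+\frac{\operatorname{Var}_\nu(\sum_i\varphi_i)}{2(1+1/m)}.$$
Hence $\Theta\le(1+1/m)\operatorname{Var}_\nu g+\mathcal N$. The left side of (13) exceeds $\Theta$ by at most $4\sum_i\nu(|x_i-y_i|>m^2)$, which is negligible. This proves (13).

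## 7. Proof of Lemma 1

Let $A(r)$ be the average of $|\hat h|^2$ over the sphere of radius $r$. As a periodic function of $w$, the sum $T(\theta)$ has Fourier coefficients $\hat h(O(\theta-z))$, $z\in\mathbb Z^k$. Note that $|\theta-z|\ge|z|/2$. By Parseval's identity, the left side of (9) equals
$$\sum_{z:\,|\theta-z|\ge1/8}A(|\theta-z|).\tag{20}$$
Translating $h$ does not change $A$, so we take $b=0$.

Choose an absolute constant $c_0>0$ such that at most $e^{k/64}$ integer points satisfy $|z|\le2c_0\sqrt k$. This is possible because their number is at most $e^{4sc_0^2k}(\sum_je^{-sj^2})^k$ for every $s>0$. We split (20) at the radius $c_0\sqrt k$.

*Low frequencies.* Let $\xi$ be one coordinate of a uniformly random unit vector in $\mathbb R^k$, and put $\Omega(t)=\mathbb Ee^{it\xi}$. The density of $\xi$ is proportional to $(1-x^2)^{(k-3)/2}$. Move the contour of integration to $z=x+ia(1-|x|)$, $-1\le x\le1$. On this contour, $|1-z^2|\le(1+a^2)(1-x^2)$ and $|dz|=\sqrt{1+a^2}\,dx$. Since $\Pr(|\xi|>1/2)\le2e^{-k/8}$, for $t\ge0$ we get
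$$|\Omega(t)|\le e^{ka^2/2}\,\mathbb Ee^{-ta(1-|\xi|)}\le e^{ka^2/2}\big(e^{-ta/2}+2e^{-k/8}\big).$$
The choice $a=\min\{t/2k,1/4\}$ gives $|\Omega(t)|\le e^{-t^2/8k}+3e^{-k/32}$.

Now $A(r)=\iint h(x)h(x')\Omega(2\pi r|x-x'|)\,dx\,dx'$. The pairs with $|x-x'|\le\sqrt{mk}$ contribute at most $\|h\|_2^2$ times the volume of a ball of that radius. Therefore
$$A(r)\le\big(e^{-\pi^2mr^2/2}+3e^{-k/32}\big)\|h\|_1^2+(5\sqrt m)^k\|h\|_2^2.$$
Sum this over the at most $e^{k/64}$ low frequency terms of (20). The first exponentials sum to at most
$$e^{-m/16}+\sum_{z\ne0}e^{-m|z|^2}\le e^{-m/16}+(1+3e^{-m})^k-1\le2e^{-m/16}.$$
So these terms contribute at most $5e^{-m/64}\|h\|_1^2+(C\sqrt m)^k\|h\|_2^2$.

*High frequencies.* Let $r\ge c_0\sqrt k$, and let $s_k$ be the area of the unit sphere. Place a unit cube around each point of $\theta+\mathbb Z^k$ in the shell $r\le|\xi|<r+1$. Comparing volumes, the number of such points is at most
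$$s_k(1+\sqrt k)(r+1+\sqrt k/2)^{k-1}\le C^ks_kr^{k-1}.$$
On the other hand,
$$\max_{[r,r+1]}A\le\int_r^{r+1}(A+|A'|)\le\frac1{s_kr^{k-1}}\int_{r\le|\xi|<r+1}\big(2|\hat h|^2+|\nabla\hat h|^2\big)\,d\xi.$$
Multiply these bounds and sum over consecutive shells. By Plancherel's theorem, the total is at most $C^k\int(1+|x|^2)h^2$. □

This completes the proofs of Proposition 1 and of Theorems 1 and 2.

## 8. Proof of Theorem 3

Let $\|\cdot\|_K$ be the gauge function of $K$, which can be evaluated by bisection. Take
$$F\propto\exp\big(-2n(\|x\|_K-1)_+\big).$$
Its potential $f$ is convex with Lipschitz constant at most $2n/r\le\sqrt n/m^4$, so the hypotheses of Proposition 1 hold. The normalizing integral is
$$\operatorname{vol}K\Big(1+\int_0^\infty n(1+t)^{n-1}e^{-2nt}dt\Big)\le2\operatorname{vol}K.$$
Apply (7) with $A=K$ and with $A=\mathbb R^n$. With probability at least $1-\varepsilon/2$, the counting assertion holds, $Z\ge1/2$ and $\pi(K)\ge1/3$. Since $\pi$ is constant on $K\cap\Gamma$, it is enough to sample from $\pi$ with error $\varepsilon/10$, make $O(\log(1/\varepsilon))$ attempts, and return the first point that lies in $K$.

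We generate the coordinates in turn, as in the discrete Gaussian sampler of [13]. We use the fact that a log-concave density given by an oracle can be sampled approximately in polynomial time [20]. For $F$ the time is polynomial in $n$, $\log R$ and the reciprocal of the error. The same holds for each $h_S$, which is a known Gaussian multiplied by a factor with $L$-Lipschitz concave logarithm.

STEP 1. Draw $y$ from $q=F*\gamma$.

STEP 2. For $k=n,n-1,\dots,m+1$, put $S=\{1,\dots,k\}$. The coordinates already chosen determine $h_S$. For each grid value $a$ of $x_k$ with $|a-y_k|\le m^2$, estimate $\mathbb E_{h_S}\kappa(x_k-a)$ by sampling. Choose $x_k=a$ with probability proportional to the positive part of the estimate, or arbitrarily if no estimate is positive.

STEP 3. For the last $m$ coordinates, take the box $Q$ of Section 5 and any point $x^0\in Q$. Propose $x$ from the product Gaussian weights on $Q$, and accept it with probability $\min\{1,e^{f(x^0)-f(x)-2}\}$. Make at most $m$ attempts, and return $x^0$ if all fail.

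Suppose first that the continuous samples and the expectations are exact. We compare the algorithm with the joint law $\pi(x)\gamma(y-x)$. The variational distance is at most the error in the law of $y$, plus the errors in the successive conditional laws averaged under this joint law.

The true density of $y$ is $q(y)Z_y/Z$, so (10) controls Step 1. For Step 2, the argument for (18), applied to the indicator of $a$, gives
$$|\nu_S(x_k=a)-\mathbb E_{h_S}\kappa(x_k-a)|\le\int_{-1/2}^{1/2}\Delta(\alpha e_k)\,d\alpha.$$
The omitted values of $a$ have negligible mass, and taking positive parts and normalizing at most doubles an $l_1$ error. In Step 3, if $f$ varies by at most $2$ on $Q$, each attempt succeeds with probability at least $e^{-4}$ and produces the law $\nu_S(\cdot\mid Q)$. So (15) controls that step.

By (8), the total error on the event $Z\ge1/2$ is negligible. It is therefore at most $\varepsilon/20$ outside a further set of grids of probability $\varepsilon/2$. Finally, there are $O(nm^2)$ expectations to estimate, and $|\kappa|\le1$. Polynomially many approximate samples make the additional error at most $\varepsilon/20$. □

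## 9. Lower bounds

Fix an orthonormal basis $u_1,\dots,u_n$ and any mesh $\delta$. Draw $X_0$ from $F$ and run the walk on the grid through $X_0$. This is a stationary reversible chain on $\mathbb R^n$ with nonnegative spectrum. Since $1-s^t\le t(1-s)$ on $[0,1]$, for any unit vector $v$ we have
$$\mathbb E\langle X_t-X_0,v\rangle^2\le\frac{t\delta^2}{2n}\sum_i\langle u_i,v\rangle^2a_i,\qquad a_i=\int\min\{F(x),F(x+\delta u_i)\}\,dx.$$
Hence $\langle X_t,v\rangle$ and $\langle X_0,v\rangle$ have correlation at least $1/2$ for all
$$t\le t_*=\frac{2n\operatorname{Var}_F\langle x,v\rangle}{\delta^2\sum_i\langle u_i,v\rangle^2a_i}.$$
The lower bounds in Remark 2 are meant in this sense.

First, for every $F$, a top eigenvector of the covariance matrix gives $t_*\ge2n\rho/\delta^2$. This matches the order of $\lambda^{-1}$ in (3).

Second, let $F$ be uniform on $[-1,1]^n$, so that $J=n$ and $\rho=1/3$. Then
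$$a_i=\prod_j(1-\delta|u_{ij}|/2)_+\le e^{-\delta|u_i|_1/2}.$$
By concentration on the sphere, a random basis has $|u_i|_1\ge c\sqrt n$ for all $i$, with probability at least $1-Cne^{-cn}$. In that case $\delta^2a_i\le C/n$, and $t_*\ge cJ^2\rho$ for every $\delta$.

Third, take the standard basis, put $b=4\sqrt n/L$, and let
$$f(x)=\frac L2|x_1-x_2|+\frac1b\Big(|x_1+x_2|+\sum_{i\ge3}|x_i|\Big)+\text{constant}.$$
This is convex and $L$-Lipschitz, with $\rho=2b^2$. In the direction $v=(e_1+e_2)/\sqrt2$ the variance is $b^2$. The marginal law of $x_1-x_2$ shows that $a_1,a_2\le e^{-\delta L/4}$. So $t_*\ge cnL^2\rho$ for every $\delta$, and $t_*$ grows exponentially in $\delta L$. Theorem 2 therefore fails without the rotation.

## 10. Conclusion

One random rotation and translation let the grid walk match the warm start bound for the ball walk up to logarithms. They also bring the radius needed for sampling lattice points down to nearly the radius needed for such points to exist. We have not tried to optimize the powers of $m$, and we have not treated worst-case starting points or bounded the true spectral gap. Two questions remain. Can the extra factor $n$ in Corollary 2 be removed? Does a random rotation suffice for all translations at once?
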